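# Near-Optimal Multi-Round Recruitment with a Polylogarithmic Budget Increase

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer-referral recruitment, a planner hands out a limited number of coupons over several rounds, and the people recruited in one round are the only possible recruiters in the next. We give a guarantee for the whole campaign, at the price of a larger budget. Consider any known model with finitely many types, in which the number and the types of recruits may depend on the recruiter. We construct a deterministic policy whose expected discounted number of recruits is at least a $1-\varepsilon$ fraction of the optimum for $b$ coupons, and which never uses more than $O(\varepsilon^{-2}b\log^2(b/\varepsilon))$ coupons. It runs in time polynomial in the model size, $b$ and $1/\varepsilon$. The result holds for every discount factor in $(0,1]$, and even against a planner who may return to earlier rounds. The policy thresholds a coupon index derived from Whittle's integral, and we show that both logarithms are needed to attain that surrogate. Finally, in a more general model with arbitrary contact lists, where only some types count, we show that a constant-factor budget increase is necessary for any efficient polynomial-factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

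## 1. Introduction

Programs such as respondent-driven sampling (Heckathorn, 1997) reach people through their peers. Participants receive coupons, some coupons bring in new participants, and these may receive coupons in turn. An unused coupon is lost, and a participant who is passed over cannot be called on later. Each allocation therefore decides both who is recruited now and which opportunities will exist afterwards.

**Real-world motivation.** Motivated by HIV outreach, Pan et al. (2026) formulated this process as a budgeted control problem with i.i.d. recruit types. Kong et al. (2026) let a recruit's covariates depend on the recruiter, as they do under homophily. Both works plan with a surrogate value function, and Pan et al. ask for surrogates with sharper guarantees, particularly when long-term planning matters. To our knowledge, no efficient policy was known to earn a constant fraction of the campaign optimum in either model, even with a polylogarithmic budget increase.

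**Our approach.** We assign each individual a random index and value a frontier by its expected largest index. This surrogate essentially upper bounds the optimum, even for a planner who can postpone individuals indefinitely. The main task is to attain it without postponing anyone. Our policy issues coupons above a threshold that never decreases. The threshold rises when the frontier already holds enough good opportunities, and also as the budget is consumed. The analysis follows three potential functions, and its losses do not compound across rounds.

**Our contributions.** For known models with finitely many types:

1. We give a polynomial-time surrogate that handles recruiter-dependent arrivals (Section 4).
2. We give a policy that earns a $1-\varepsilon$ fraction of the optimal expected discounted number of recruits using $O(\varepsilon^{-2}\log^2(b/\varepsilon))$ times the budget (Theorem 6.1). This factor does not depend on the number of types, the number of seeds or the referral probabilities. Greedy within-round allocation can need a factor $\Omega(b)$ (Proposition 5.1).
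3. We show that the squared logarithm is optimal for attaining the surrogate (Theorem 7.1).
4. With general contact lists and $0/1$ type weights, we show that the problem is NP-hard to approximate even with $(1+c)b$ coupons, for an absolute constant $c>0$ (Theorem 7.2).

All proofs are in the appendix.

## 2. Related work

**Multi-round recruitment.** The guarantee of Pan et al. (2026) is additive and is relative to the best policy that is greedy within rounds. Even for a known model, it contains a term $2\gamma b^2/(1-\gamma)$ times a measure of heterogeneity. Kong et al. (2026) obtain a $1-1/e$ approximation to a learned objective for one round. Their surrogate is a sum of terms $1-\exp(-\sum_i h(x_i))$ with learned features. Ours has the same shape, with explicit features. Neoh et al. (2026) study incentives in a single round.

**Branching bandits.** Index policies are optimal when arms can spawn arms, one arm is played at a time, and the others wait (Whittle, 1981; Weiss, 1988). When an arm offers several actions, the integral of Whittle (1980) remains an upper bound (Brown and Smith, 2013). Our surrogate and Proposition 4.2 adapt these ideas. The new part is attaining the bound when individuals cannot wait, coupon counts are committed in advance, and the budget must hold on every run.

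**Budgeted bandits and online allocation.** Constant-factor approximations are known for budgeted bandits with a fixed set of arms (Gupta et al., 2011; Ma, 2018). Dughmi et al. (2026) give bicriteria guarantees for a batched Pandora's box problem. We borrow the replacement of a budget by a discount from Goel et al. (2009), and exponentially increasing prices from Awerbuch et al. (1993). Controlling the size of a branching population is in the spirit of Aldous and Vazirani (1994). Our hardness gadget builds on the expected-minimum problem of Goel et al. (2010).

## 3. Model and Problem Formulation

**Notation.** We write $x\vee y=\max\{x,y\}$, and $f(z+)$ for a right limit. Integrals without limits are over $z\in(0,\infty)$.

**Types and referrals.** Each individual has an observed type $\theta$ in a finite set $\Theta$, and a hidden list of contacts with types $(\theta_1,\dots,\theta_X)$. The list is drawn from a known law $\mathcal L_\theta$, independently across individuals. An individual is served at most once. Serving them with $k$ coupons costs $k$ and recruits their first $\min\{k,X\}$ contacts.

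**Waves and rewards.** A given set of seeds forms wave 1, and the recruits of wave $t$ form wave $t+1$. A type-$\theta$ recruit brought in by wave $t$ earns $\gamma^{t-1}\omega_\theta$, where $\gamma\in(0,1]$ and $\omega_\theta\in[0,1]$. We write $R$ for the total reward. The case $\omega\equiv1$ is called *unit weights*.

Only waves $1,\dots,T$ may be served. We assume $T\le b$. The choice $T=b$ places no restriction on a planner with $b$ coupons.

**Population model.** The laws are in *product form* if $X\sim\mathcal D_\theta$ and the contact types are i.i.d. from $\mathcal P_\theta$. Unit weights and product form give the model of Kong et al. (2026) on a finite type set. Taking $\mathcal P_\theta=\mathcal P$ gives that of Pan et al. (2026). The input lists either each $\mathcal L_\theta$ or each pair $(\mathcal D_\theta,\mathcal P_\theta)$ as finite rational tables. Polynomial time means polynomial in the input length, $b$ and $1/\varepsilon$.

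**Objective.** A *round-based* policy serves all of wave $t$, the *frontier*, simultaneously in round $t$. Let $V(B)$ be the largest $\mathbb E R$ of a round-based policy that never uses more than $B$ coupons.

We compete with a stronger benchmark. A *patient* policy serves individuals one at a time, in any adaptive order, and sees each outcome immediately. Its rewards are still determined by waves, so waiting is free. Let $\mathrm{OPT}(b)\ge V(b)$ be the best value of a possibly randomized patient policy with $b$ coupons. We assume $\mathrm{OPT}(b)>0$.

## 4. A Tractable Individual-Level Surrogate

Fix a rational $\varepsilon\in(0,1/8]$ and put
$$\eta=\varepsilon/b,\qquad \beta=1/(1+\eta).$$
To control bit lengths, fix $\xi\le\varepsilon\eta\min\{1,\mathrm{OPT}(b)\}/b^2$ with $1/\xi$ an integer. Let $\lceil x\rceil_\xi$ round $x$ up to a multiple of $\xi$. Appendix A explains how to choose $\xi$.

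### 4.1 Surrogate value function

A *class* is a pair $v=(\theta,t)$ of a type and a wave. For $0\le k\le b$, let $S_v(k)$ be the random multiset of classes recruited with $k$ coupons. Let $r_v(k)\le k$ be their expected reward.

Set $F_v\equiv1$ for wave $T+1$. For earlier waves, define backwards in time
$$G_{v,k}(z)=\Big\lceil \mathbb E\prod_{u\in S_v(k)}F_u(z)\Big\rceil_\xi,\qquad \Gamma_{v,k}(z)=r_v(k)+z+\int_z^\infty(1-G_{v,k}),$$
$$\phi_v(z)=\max_{0\le k\le b}\beta^k\,\Gamma_{v,k}(z),\qquad F_v(z)=\text{the left derivative of }\phi_v\text{ at }z>0.$$
Call $k$ *optimal at $z$* if it attains this maximum. Let $k_v^-(z)$ and $k_v^+(z)$ be the smallest and largest optimal values.

**Proposition 4.1 (Index structure).** *For every class $v$ of wave at most $T$:*

- *(a) $F_v$ is a nondecreasing, left-continuous step function with values in $(0,1]$. It equals $1$ above $1/\eta$, and $\phi_v(z)=z+\int_z^\infty(1-F_v)$.*
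- *(b) If $z<z'$ then $k_v^-(z)\ge k_v^+(z')$. Also $k_v^+(z)=0$ for $z>1/\eta$.*
- *(c) $F_v(z)=\beta^{k}G_{v,k}(z)$ for $k=k_v^+(z)$, and $F_v(z+)=\beta^kG_{v,k}(z+)$ for $k=k_v^-(z)$.*

Thus $F_v(z)=\Pr(Z_v<z)$ for a random *index* $Z_v\in[0,1/\eta]$, and $\phi_v(z)=\mathbb E[z\vee Z_v]$. For a set $S$ of individuals with independent indices, the surrogate is
$$U(S)=\mathbb E\max_{i\in S}Z_i=\int\Big(1-\prod_{i\in S}F_i\Big).$$
We write $U$ for its value on the seeds.

**Proposition 4.2 (Upper bound).** *If a patient policy uses at most $b$ coupons per individual and at most $B$ in total, then $U\ge\beta^B\,\mathbb ER-B\xi/\eta$. In particular, $U\ge(1-2\varepsilon)\mathrm{OPT}(b)$.*

### 4.2 Computing the surrogate

**Theorem 4.3 (Computational complexity).** *The functions $F_v$, $G_{v,k}$ and $k_v^\pm$ have at most $|\Theta|Tb$ distinct breakpoints in total. They can be computed exactly in polynomial time.*

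## 5. Single-Round Allocation

The greedy rule of Pan et al. gives each successive coupon to the individual most likely to use it. A polylogarithmic budget increase does not make it competitive.

**Proposition 5.1 (Limits of greedy allocation).** *For even $b\ge4$ there is a unit-weight instance with i.i.d. recruit types in which $V(b)\ge\gamma b/6$, while every policy that is greedy within rounds and has budget $B\le b^2$ earns at most $4B/b$.*

Our rule uses the parameters
$$\delta=\frac{\varepsilon}{(200T)^2},\qquad \Lambda=\lceil\log_2(1+1/\delta)\rceil .$$
For a frontier and an allocation $\mathbf k$, write
$$Q=\prod_iF_i,\qquad G=\prod_iG_{i,k_i},\qquad s=\sum_ik_i,\qquad r=\sum_ir_i(k_i).$$

**Threshold allocation.** Given a lower bound $\underline m>0$:

1. Set $m=\underline m\vee\max\{z>0:Q(z)\le\delta\}$, where the maximum of the empty set is $0$.
2. Start from $k_i=k_i^-(m)$ for every $i$.
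3. Go through the frontier in any order. As long as the current allocation has $\beta^sG(m)>\delta$, raise the next individual's $k_i$ to $k_i^+(m)$.

Step 3 only breaks ties. We call the round *saturated* if $Q(m)\le\delta$.

**Potentials.** Call a continuous convex function $h:[0,1]\to[0,\infty)$ *admissible* if $h(1)=0$ and $w_h(q)=-qh'(q)$ is nondecreasing on $(0,1]$ with values in $[0,1]$. Such an $h$ is nonincreasing. We use three admissible functions:
$$h_1(q)=1-q,\qquad h_2(q)=2(1-\sqrt q),\qquad h_3(q)=\ln\frac{1+\delta}{q+\delta}.$$

**Proposition 5.2 (One round).** *Threshold allocation has the following properties.*

- *(a) $s\le\Lambda/\eta+b$, and $s=0$ if $m>1/\eta$.*
- *(b) $\beta^sG(m)\le\delta$ if the round is saturated, and $\beta^sG(m)=Q(m)$ otherwise.*
- *(c) For every admissible $h$, $\;r+\int_m^\infty\big(h(G)-h(Q)\big)\ge\eta ms\,w_h(G(m))$.*
- *(d) $r+\int_m^\infty\big(h_3(G)-h_3(Q)\big)\ge\eta ms/6$.*

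Part (d) says that every coupon yields a return proportional to the threshold, either as reward or as future potential.

## 6. Multi-Round Planning

**The policy.** Set $L=\lceil700\Lambda/(\varepsilon\eta)\rceil$, $m_0=0$, and an initial *price* $\lambda_1=\varepsilon U$. In round $t=1,\dots,T$:

1. Apply threshold allocation with $\underline m=m_{t-1}\vee\lambda_t$. Let $m_t$ be its threshold and $s_t$ the number of coupons it issues.
2. Observe the round's reward $R_t$, and set
$$\lambda_{t+1}=\lambda_t(1+s_t/L)\;\vee\;\varepsilon(R_1+\dots+R_t).$$

**Theorem 6.1 (Multi-round guarantee).** *For every instance of Section 3 and every rational $\varepsilon\in(0,1/8]$, this deterministic round-based policy runs in polynomial time and satisfies*
$$\mathbb ER\ \ge\ (1-4\varepsilon)\,U\ \ge\ (1-6\varepsilon)\,\mathrm{OPT}(b).$$
*On every run, it issues at most*
$$O\!\left(\frac{b}{\varepsilon^2}\,\log\frac T\varepsilon\,\log\frac{b}{\varepsilon\,\mathrm{OPT}(b)}\right)$$
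*coupons. With unit weights, the last factor can be replaced by $\log(b/\varepsilon)$.*

**Interpretation of the bound.** The first logarithm pays for redundancy. A policy that cannot return to earlier waves must carry enough opportunities to avoid running out in any of the $T$ rounds. The second logarithm counts how often the price can double. For fixed $\varepsilon$ it is constant whenever $\mathrm{OPT}(b)=\Omega(b)$, and the budget increase is then only $O(\log T)$.

**On the dependence on $T$.** With unit weights and $\gamma<1$, waves beyond $(1-\gamma)^{-1}\ln(b/\varepsilon)$ contribute at most $\varepsilon$ on any run of the benchmark. They contribute nothing unless a seed recruits someone, which already earns $1$. Dropping them loses at most an $\varepsilon$ fraction. For fixed $\gamma<1$ and $\varepsilon$, the increase is therefore $O(\log b\log\log b)$.

## 7. Limits on the Budget Increase

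The first limit applies to all round-based policies, whatever their running time.

**Theorem 7.1 (Both logarithms are needed for the surrogate).** *For all large $J$ there is a product-form instance with unit weights and $\gamma=1$ such that $V(B)=O(J^4\ln J)$ for $B=\lfloor J^5\ln J/8\rfloor$, and:*

- *(a) For $b=24J^5$, we have $B=\Theta(b\log b)$ and $\mathrm{OPT}(b)\ge6J^5$.*
- *(b) For $b=\lceil24J^5/\ln J\rceil$ and $\varepsilon=1/8$, we have $B=\Theta(b\log^2b)$ and $U\ge J^{4.8}$.*

So, for a small enough constant $c'$, a budget of $c'b\log^2b$ can leave every round-based policy polynomially far below the surrogate. The second limit is computational, and concerns the round-based optimum itself.

**Theorem 7.2 (A small increase does not suffice).** *There is an absolute constant $c>0$ for which the following is NP-hard. Given $b$ in unary and an instance with tabulated list laws, weights in $\{0,1\}$ and $\gamma=1$, distinguish*
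$$V(b)\ge1/2\qquad\text{from}\qquad V(\lfloor(1+c)b\rfloor)\le2^{-\sqrt b}.$$

A policy can be simulated to estimate its value. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy with $(1+c)b$ coupons earns $V(b)/\mathrm{poly}(b)$ on all such instances. When $V(b)\ge1/2$, Theorem 6.1 earns nearly all of it with $O(b\log^2b)$ coupons for fixed $\varepsilon$.

## 8. Conclusion and discussion

For a known model with finitely many types, a polylogarithmic budget increase lets an efficient threshold policy nearly match the optimal expected number of recruits. This holds with recruiter-dependent arrivals and over any horizon.

The guarantee is theoretical. Its constants are large, and we report no experiments. Three questions remain open here. Against the patient benchmark, the right increase for unit weights lies between $\log b$ and $\log^2b$. Against the round-based optimum, a sufficiently large constant might suffice. Finally, our hardness proof does not cover unit weights or product-form laws.

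## Impact Statement

Maximizing recruitment can concentrate coupons in well-connected groups and change the composition of a sample. Type weights can express coverage priorities, but our analysis addresses neither fairness nor the validity of later statistical inference.

## References

- Aldous, D. and Vazirani, U. "Go with the winners" algorithms. *FOCS*, 1994.
- Awerbuch, B., Azar, Y., and Plotkin, S. Throughput-competitive on-line routing. *FOCS*, 1993.
- Berman, P. and Karpinski, M. On some tighter inapproximability results. *ICALP*, 1999.
- Brown, D. B. and Smith, J. E. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*, 61(3), 2013.
- Dughmi, S., Kalayci, Y. H., Livanos, V., and Prasad, A. Batched Pandora's box. arXiv:2609.04059, 2026.
- Goel, A., Guha, S., and Munagala, K. How to probe for an extreme value. *ACM Transactions on Algorithms*, 7(1), 2010.
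- Goel, A., Khanna, S., and Null, B. The ratio index for budgeted learning, with applications. *SODA*, 2009.
- Gupta, A., Krishnaswamy, R., Molinaro, M., and Ravi, R. Approximation algorithms for correlated knapsacks and non-martingale bandits. *FOCS*, 2011.
- Heckathorn, D. D. Respondent-driven sampling: A new approach to the study of hidden populations. *Social Problems*, 44(2), 1997.
- Kong, L., Jiang, H., et al. Reaching hidden populations: Generative frontier planning for peer-referral recruitment. arXiv:2606.08360, 2026.
- Ma, W. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 43(3), 2018.
- Neoh, T. Y., Choo, D., Dutz, M., Pan, Y., Blum, A., Tardos, É., and Tambe, M. Mechanism design for public health referrals. arXiv:2611.39118, 2026.
- Pan, Y., Choo, D., Wang, H., Tambe, M., van Heerden, A., and Johnson, C. Adaptive multi-round allocation with stochastic arrivals. arXiv:2605.12111, 2026.
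- Weiss, G. Branching bandit processes. *Probability in the Engineering and Informational Sciences*, 2(3), 1988.
- Whittle, P. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42(2), 1980.
- Whittle, P. Arm-acquiring bandits. *Annals of Probability*, 9(2), 1981.

## Appendix A. Computing the surrogate

**Choice of $\xi$.** Since $\mathrm{OPT}(b)>0$, some referral chain of cost at most $b$ has positive probability and ends in a positive reward. Its probability is at least a product of at most $2b$ nonzero input probabilities. Hence $\mathrm{OPT}(b)\ge2^{-p}$ for an explicit polynomial $p$ in the input length and $b$. We can therefore choose $\xi$ with polynomially many bits.

**Proof of Theorem 4.3.** Process the classes from wave $T$ down to wave 1, and let $\mathcal B$ be the set of breakpoints found so far. For a new class $v$, the functions $G_{v,k}$ jump only on $\mathcal B$. By Proposition 4.1, $F_v$ jumps only on $\mathcal B$ or where $k_v^+$ changes, and $k_v^+$ changes at most $b$ times. This gives the bound $|\Theta|Tb$.

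Each value of $G_{v,k}$ is computed by summing over the table. In product form, it is the rounding of $\mathbb E[y^{\min\{k,X\}}]$, where $y$ is the $\mathcal P_\theta$-average of $F_{(\theta',t+1)}(z)$. Values of $G$ are multiples of $\xi$, and values of $F$ are such multiples times $\beta^k$. All of them have polynomial bit length.

Between consecutive points of $\mathcal B$,
$$\Gamma_{v,k}(z)=r_v(k)+zG_{v,k}(z)+\sum_{y\in\mathcal B,\ y>z}y\,\big(G_{v,k}(y+)-G_{v,k}(y)\big).$$
So $\phi_v$ is there the upper envelope of $b+1$ lines. Each new breakpoint is an affine function of the old ones, whose coefficients have bit length bounded by a fixed polynomial. The common denominator of $\mathcal B$ thus gains polynomially many bits per new point. All points lie in $[0,1/\eta]$, so all have polynomial bit length. ∎

## Appendix B. Multi-round decomposition

We prove Theorem 6.1 from four lemmas, whose proofs are in Appendix C.2.

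A subscript $t$ refers to round $t$, and $\mathbb E_t$ conditions on the history before that round. Rounds with an empty frontier have $Q_t\equiv G_t\equiv1$, and $Q_{T+1}\equiv1$ always. All random variables below are bounded. Independence across individuals and upward rounding give
$$\mathbb E_tR_t=r_t,\qquad \mathbb E_tQ_{t+1}(z)\le G_t(z).\tag{1}$$

Define two profiles, both equal to $0$ for $z\le\lambda_t$, by
$$P_t(z)=Q_t(z\vee m_{t-1}),\qquad \bar P_t(z)=G_t(z\vee m_t)\qquad\text{for }z>\lambda_t.$$
Since $\lambda_{t+1}\ge\lambda_t$, equation (1) gives
$$\mathbb E_tP_{t+1}\le\bar P_t.\tag{2}$$
Finally, put $W=\mathbb ER+\mathbb E\lambda_{T+1}$ and $\mu=\mathbb Em_T$.

**Lemma B.1 (Drift).** *For admissible $h$, $\;r_t+\int h(\bar P_t)-\int h(P_t)\ge-(h(0)-h(\delta))\,m_t$.*

**Lemma B.2 (Value).** *$U\le W+T\delta\mu$.*

**Lemma B.3 (Spending).** *$\frac\eta6\,\mathbb E\sum_tm_ts_t\le\mathbb ER+\Lambda\mu$.*

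**Lemma B.4 (Final threshold).** *$\mu\le115\,W$.*

**Proof of Theorem 6.1.** *Reward.* Lemmas B.2 and B.4 give $U\le(1+\varepsilon)W$. Lemmas B.3 and B.4 give $\mathbb E\sum_tm_ts_t\le700\Lambda W/\eta\le\varepsilon LW$. Induction on the price update gives
$$\lambda_{T+1}\le\lambda_1+\varepsilon R+\frac1L\sum_t\lambda_ts_t.$$
Since $\lambda_t\le m_t$, we obtain $\mathbb E\lambda_{T+1}\le\varepsilon U+2\varepsilon W$. Therefore
$$\mathbb ER=W-\mathbb E\lambda_{T+1}\ge(1-2\varepsilon)W-\varepsilon U\ge(1-4\varepsilon)U.$$
Proposition 4.2 gives the comparison with $\mathrm{OPT}(b)$.

*Budget.* Proposition 5.2(a) gives $s_t\le L$. Since $1+x\ge2^x$ on $[0,1]$, we have $\lambda_{t+1}\ge2^{s_t/L}\lambda_t$. The last round that issues a coupon has $\lambda_t\le m_t\le1/\eta$. Hence
$$\sum_ts_t\le L\Big(1+\log_2\frac{b}{\varepsilon^2U}\Big).$$
With unit weights, the second frontier is either empty or $\lambda_2\ge\varepsilon$. Starting the argument from round 2 gives $\sum_ts_t\le L(2+\log_2(b/\varepsilon^2))$. The stated bounds follow from $L=O(\varepsilon^{-2}b\log(T/\varepsilon))$ and $U\ge\mathrm{OPT}(b)/2$.

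*Running time.* By Appendix A, $\log(1/U)$ is polynomially bounded, and hence so are the frontier sizes. Each round needs polynomially many operations on rationals of polynomial length. ∎

## Appendix C. Deferred Proofs

### C.1 Proofs for Sections 4 and 5

**Proof of Proposition 4.1.** Use backward induction on the wave. Each $G_{v,k}$ is a positive, nondecreasing, left-continuous step function equal to $1$ above $1/\eta$. Since $S_v(k)\subseteq S_v(k+1)$, the value $G_{v,k}(z)$ is nonincreasing in $k$, and $\Gamma_{v,k}(z)$ is nondecreasing in $k$.

The function $\beta^k\Gamma_{v,k}$ is convex and piecewise linear. Its left and right slopes are $\beta^kG_{v,k}(z)$ and $\beta^kG_{v,k}(z+)$, and both decrease strictly in $k$. This proves the first part of (b). A maximum of such functions has the smallest left slope and the largest right slope among its maximizers, which proves (c).

For $z>1/\eta$ and $k\ge1$,
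$$\Gamma_{v,k}(z)\le k+z<(1+\eta k)z\le\beta^{-k}z,$$
whereas $\Gamma_{v,0}(z)=z$. So only $k=0$ is optimal there, and $\phi_v(z)=z$. Part (a) now follows from (c) and the convexity of $\phi_v$. ∎

**Proof of Proposition 4.2.** Let $S$ be the set of unserved individuals. Suppose the policy serves $i\in S$ with $k\ge1$ coupons, and let $S'$ be the resulting set. Let $Y$ be the largest index in $S\setminus\{i\}$, or $0$ if this set is empty. Rounding changes $G_{i,k}$ by at most $\xi$, and only on $(0,1/\eta]$. Hence
$$U(S)=\mathbb E\phi_i(Y)\ge\beta^k\,\mathbb E\Gamma_{i,k}(Y)\ge\beta^k\big(r_i(k)+\mathbb EU(S')\big)-\xi/\eta.$$
There are at most $B$ such steps. Iterating multiplies each reward by at least $\beta^B$, which proves the first claim. For the second, take $B=b$ and use $\beta^b\ge1-\varepsilon$ and $b\xi/\eta\le\varepsilon\,\mathrm{OPT}(b)$. ∎

**Proof of Proposition 5.1.** Take $n=b/2$ seeds. The first has $b^2$ contacts with probability $2/n$, and each other seed has $b^2$ contacts with probability $1/n$. Otherwise a seed has none. Let $\mathcal P$ put mass at least $1/2$ on a type with exactly $b$ contacts.

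Giving one coupon to each seed recruits that type with probability at least $1-e^{-1/2}>1/3$. The remaining $b/2$ coupons then earn $\gamma b/2$. Greedy allocation gives all first-round coupons to the first seed, so it earns nothing with probability at least $1-4/b$. ∎

For Proposition 5.2, note that $y\mapsto h(e^{-y})$ is concave with derivative $w_h(e^{-y})$ when $h$ is admissible. Thus
$$h(g)-h(q)\ge w_h(g)\ln(q/g)\qquad\text{for }g,q\in(0,1].\tag{3}$$

**Lemma C.1.** *Fix $m>0$. Let the $k_i$ be independent random variables, each supported on values optimal at $m$. Let $\bar r,\bar s,\bar G$ be the expectations of $r,s,G$ over this choice. For every admissible $h$,*
$$\bar r+\int_m^\infty\big(h(\bar G)-h(Q)\big)\ge\eta m\bar s\,w_h(\bar G(m+)).$$

*Proof.* First consider one individual, and omit its subscript. For $z>m$, put
$$\kappa(z)=k^+(z),\qquad c(z)=\beta^{-\kappa(z)}-1,\qquad H(z)=G_{\kappa(z)}(z)=(1+c(z))F(z).$$
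Every $k$ optimal at $m$ has $k\ge\kappa(z)$, so $\mathbb EG_k(z)\le H(z)\le1$. Using $\ln x-\ln x'\ge x-x'$ for $0<x'\le x\le1$, and $\ln(1+c)\le c$, we get
$$\ln\frac{F}{\mathbb EG_k}\ \ge\ H-\mathbb EG_k-c\ =\ F-\mathbb EG_k-c\,(1-F).\tag{4}$$

Fix $k$ optimal at $m$, and fix $y\ge m$. Let $j=k$ if $y=m$, and $j=\kappa(y)$ otherwise. Then $j\le k$ and $j$ is optimal at $y$, so $\Gamma_k(y)\ge\Gamma_j(y)=\beta^{-j}\phi(y)$. Also $c(z)\le\beta^{-j}-1$ for $z>y$. Therefore
$$\begin{aligned}r(k)+\int_y^\infty\big(F-G_k-c(1-F)\big)&\ge\Gamma_k(y)-\phi(y)-(\beta^{-j}-1)(\phi(y)-y)\\&\ge(\beta^{-j}-1)\,y\ \ge\ \eta jy.\end{aligned}$$

Average this over $k$, apply (4), and sum over individuals. By independence, $\ln(Q/\bar G)$ is the sum of the left sides of (4). So the function
$$g(y)=\bar r+\int_y^\infty\ln(Q/\bar G)$$
satisfies $g(y)\ge0$ for all $y\ge m$, and $g(m)\ge\eta m\bar s$.

The step function $w(z)=w_h(\bar G(z))$ is nondecreasing with values in $[0,1]$. By (3) and summation over its jumps,
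$$\begin{aligned}\int_m^\infty\big(h(\bar G)-h(Q)\big)&\ge\int_m^\infty w\ln(Q/\bar G)\\&=w(m+)\big(g(m)-\bar r\big)+\sum_{y>m}\big(w(y+)-w(y)\big)\big(g(y)-\bar r\big)\\&\ge w(m+)\,g(m)-\bar r.\qquad∎\end{aligned}$$

**Proof of Proposition 5.2.** Raising a coordinate cannot increase $\beta^sG(m)$. After all coordinates are raised, this quantity equals $Q(m)$ by Proposition 4.1(c). This proves (b). Part (c) is Lemma C.1 for a deterministic allocation, together with $G(m+)\ge G(m)$.

Let $\mathbf k'$ be the allocation just before the last raise, or the output itself if there was no raise. Denote its quantities by $s'$ and $G'$. We claim that
$$\beta^{s'}G'(m+)>\delta.\tag{5}$$
If there was a raise, this follows from the test in step 3. Otherwise the left side equals $Q(m+)$, which exceeds $\delta$ by the choice of $m$.

Since $\log_2(1+\eta)\ge\eta$, inequality (5) gives $s'\le\Lambda/\eta$. Now (a) follows from $s\le s'+b$ and Proposition 4.1(b).

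For (d), apply Lemma C.1 to the allocation that equals $\mathbf k$ or $\mathbf k'$ with probability $1/2$ each. These differ in at most one coordinate, so the coordinates are independent. We have $\bar r\le r$, $\bar G\ge G$ and $\bar s\ge s/2$. By (5), $\bar G(m+)>\delta/2$. Finally, $w_{h_3}(q)=q/(q+\delta)\ge1/3$ for $q\ge\delta/2$. ∎

### C.2 Proofs for Appendix B

**Proof of Lemma B.1.** Put $w=w_h(G_t(m_t))$ and $q=\beta^{s_t}G_t(m_t)$. The two profiles agree on $(0,\lambda_t]$. On $(m_t,\infty)$ they equal $G_t$ and $Q_t$. By Proposition 5.2(c), this last range and $r_t$ together contribute at least $\eta m_ts_tw$.

On $(\lambda_t,m_t]$, inequality (3) gives $h(\bar P_t)\ge h(q)-\eta s_tw$. This range has length at most $m_t$, so the contribution above covers the term $-\eta s_tw$. It remains to compare $h(q)$ with $h(P_t)$ on this range.

- If the round is saturated, then $q\le\delta$, so $h(q)-h(P_t)\ge h(\delta)-h(0)$.
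- Otherwise $m_t=m_{t-1}\vee\lambda_t$. If the range is nonempty, then $m_t=m_{t-1}$, and on it $P_t=Q_t(m_t)=q$. ∎

**Proof of Lemma B.2.** By (2) and linearity, $\mathbb E_t\int h_1(P_{t+1})\ge\int h_1(\bar P_t)$. Sum Lemma B.1 for $h_1$ over $t$, using $m_t\le m_T$. The endpoints are $\int h_1(P_1)\ge U$ and $\int h_1(P_{T+1})=\lambda_{T+1}$. ∎

**Proof of Lemma B.3.** Let $\Psi_t=\Lambda m_{t-1}+\int_{m_{t-1}}^\infty h_3(Q_t)$. Since $h_3\le\Lambda$ and $m_t\ge m_{t-1}$,
$$\Psi_t\le\Lambda m_t+\int_{m_t}^\infty h_3(Q_t).$$
By (1) and Jensen's inequality,
$$\mathbb E_t\Psi_{t+1}\ge\Lambda m_t+\int_{m_t}^\infty h_3(G_t).$$
Proposition 5.2(d) now gives $r_t+\mathbb E_t\Psi_{t+1}-\Psi_t\ge\eta m_ts_t/6$. Sum over $t$, using $\Psi_1\ge0$ and $\Psi_{T+1}=\Lambda m_T$. ∎

Lemma B.4 needs a maximal inequality. Applying Doob's inequality directly to $\int h_1(P_t)$ would cost another logarithm.

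**Lemma C.2.** *Let $N_1,\dots,N_{T+1}$ and $a_1,\dots,a_T$ be bounded, nonnegative and adapted. Suppose $\mathbb E_tN_{t+1}^2\le N_t^2+a_t$ and $\mathrm{Var}_tN_{t+1}\le a_t$. With $A=N_1^2+\sum_ta_t$, we have $\mathbb E\max_tN_t^2\le36\,\mathbb EA$.*

*Proof.* Let $M_t=\sum_{j<t}(N_{j+1}-\mathbb E_jN_{j+1})$ and $M^*=\max_t|M_t|$. Doob's $L^2$ inequality gives $\mathbb E(M^*)^2\le4\,\mathbb EA$.

Fix an outcome and a time $t$ with $N_t>\sqrt A$. Let $\tau<t$ be the last earlier time with $N_\tau\le\sqrt A$. Then $\mathbb E_\tau N_{\tau+1}\le\sqrt{2A}$. For $\tau<j<t$,
$$\mathbb E_jN_{j+1}-N_j\le\sqrt{N_j^2+a_j}-N_j\le\frac{a_j}{2N_j},$$
and these terms sum to at most $\sqrt A/2$. Hence
$$N_t\le\sqrt{2A}+\sqrt A/2+M_t-M_\tau\le2\sqrt A+2M^*.$$
The last bound also holds when $N_t\le\sqrt A$. Take the maximum over $t$, and then $L^2$ norms. ∎

**Proof of Lemma B.4.** Let $N_t$ be the $L^2(dz)$ norm of $1-\sqrt{P_t}$. Since $(1-\sqrt q)^2=h_2(q)-h_1(q)$,
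$$N_t^2=\int h_2(P_t)-\int h_1(P_t).$$
For $j=1,2$, define
$$d_t^{(j)}=r_t+\mathbb E_t\int h_j(P_{t+1})-\int h_j(P_t)+2\sqrt\delta\,m_t.$$
Both are nonnegative by Lemma B.1, inequality (2) and Jensen's inequality. Put $a_t=d_t^{(2)}$. Then
$$\mathbb E_tN_{t+1}^2-N_t^2=d_t^{(2)}-d_t^{(1)}\le a_t.$$

Next, (2) gives, for each $z$,
$$\mathrm{Var}_t\sqrt{P_{t+1}}\le\bar P_t-\big(\mathbb E_t\sqrt{P_{t+1}}\big)^2\le2\big(\sqrt{\bar P_t}-\mathbb E_t\sqrt{P_{t+1}}\big)=\mathbb E_th_2(P_{t+1})-h_2(\bar P_t).$$
A norm is $1$-Lipschitz, so $\mathrm{Var}_tN_{t+1}\le\int\mathrm{Var}_t\sqrt{P_{t+1}}$. By Lemma B.1 for $h_2$, this is at most $a_t$. Thus Lemma C.2 applies.

The sum of the $a_t$ telescopes in expectation. Using $N_1^2\le\int h_2(P_1)$ and $\int h_2(P_{T+1})=2\lambda_{T+1}$, we get
$$\mathbb EA\le\mathbb ER+2\,\mathbb E\lambda_{T+1}+2T\sqrt\delta\,\mu\le2W+\mu/100.$$

Finally, consider the first round $t$ with $m_t=m_T$. Since $m_t>m_{t-1}$, either $m_t=\lambda_t$ or the round is saturated. In both cases $P_t\le\delta$ on $(0,m_t]$. Hence $N_t^2\ge(1-\sqrt\delta)^2m_T\ge0.99\,m_T$. It follows that $0.99\mu\le72W+0.36\mu$, which gives $\mu\le115W$. ∎

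### C.3 Proofs for Section 7

**Proof of Theorem 7.1.** Let $M=J^2$ and $T=2J+1$. The only seed is a hub of stage 1. An *inert* type has no contacts. For $j\le J$:

- A hub of stage $j$ has exactly $J^3$ contacts, all relays of stage $j$.
- A relay of stage $j$ has $M$ contacts with probability $1/M$, and none otherwise. Each contact is independently a hub of stage $j+1$ with probability $1/M$, and is inert otherwise.

A hub of stage $J+1$, called a jackpot, has $12J^5$ inert contacts.

*Patient policies.* In each stage, serve one hub fully. Then give $M$ coupons to one relay at a time until a new hub appears. Each attempt succeeds with probability at least $1/(2M)$. A stage therefore fails with probability at most $e^{-J/2}$, and costs at most $J^3+2M^2\le3J^4$ in expectation. Stop if the total would exceed $12J^5$. By Markov's inequality, a jackpot is reached with probability at least $3/4-Je^{-J/2}\ge1/2$.

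Serving the jackpot fully proves (a). For (b), give it $b$ coupons instead. The total cost is at most $24J^5\le b^2$, and $\beta^{24J^5}\ge J^{-1/8}$. Proposition 4.2 gives $U\ge J^{-1/8}b/2-1\ge J^{4.8}$.

*Round-based policies.* A relay with $k$ coupons produces a hub with probability at most $\min\{k,M\}/M^2\le1/2$. So a relay round that uses $s$ coupons produces no hub with probability at least $e^{-2s/M^2}$. This is at least $J^{-1/2}$ when $s\le2B/J$. Any run that reaches a jackpot survives at least $J/2$ such rounds. This has probability at most $(1-J^{-1/2})^{J/2}\le e^{-\sqrt J/2}$.

In expectation, relays recruit at most $B/M$ people, of whom at most $B/M^2$ are hubs. Hence
$$V(B)\le Be^{-\sqrt J/2}+B/M+J^3(1+B/M^2)=O(J^4\ln J).\qquad∎$$

**Proof of Theorem 7.2.** We use the following gap version of vertex cover (Berman and Karpinski, 1999). There is $c_0\in(0,1]$ such that, given an $n$-vertex graph of maximum degree 3 and an integer $k$, it is NP-hard to distinguish whether its smallest vertex cover has size at most $k$ or at least $(1+c_0)k$. We may assume that $n$ is large, that $k\le n$, that no vertex is isolated, and that there are at most $3k$ edges.

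*Cards.* The greedy Gilbert–Varshamov construction gives, in polynomial time, a word $x_e\in\{0,1\}^{d'}$ for each edge $e$, with $d'=O(\log n)$ and pairwise distances at least $d'/4$. Let $d=4d'$. Writing $\bar x_e$ for the bitwise complement, the *question* of $e$ is the word $(x_e,\bar x_e,1^{d'},0^{d'})$. Its *answer* is the complementary word. Call these words *cards*. The question and answer of one edge *match*. Any two cards that do not match, including two copies of one card, share at least $d/16$ zeros.

*Parameters.* Let $D=\lceil960/c_0\rceil$. Let $a$ be the least multiple of $d$ that is at least $12(n+1)/c_0$, and let $A=5ka$. An individual has *toll* $p$ if its list starts with $p-1$ inert contacts, followed by its useful contacts.

*One stage.* A stage takes four rounds.

1. A source lists one individual for each vertex, and one generator.
2. A vertex has toll $a$ and lists the answers of its edges. The generator has toll $A$ and lists the question of a uniformly random edge.
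3. A question has toll $1$ and an answer has toll $A$. Paying the toll of a card $y$, or *playing* it, yields one route. The route has a random level $\ell\in\{0,\dots,d\}$ with $\Pr(\ell\ge j)=D^{-j-y_j}$ for $1\le j\le d$.
4. A route of level $\ell$ has toll $1+\sum_{j\le\ell}48AD^{2j}/d$ and lists a source of the next stage.

If a multiset of cards is played, the cheapest resulting route has expected toll
$$1+\sum_{j=1}^d\frac{48A}{d}\,D^{2j}\prod_yD^{-j-y_j}.$$
For a matching pair this equals $1+48A/D$. For a single card or a non-matching pair it is at least $3A$, since the product is at least $D^{-2j}$ for at least $d/16$ values of $j$.

Let $K$ be $3A$ plus the largest route toll, so $K$ is polynomial in $n$. Chain $J=K^6$ stages, starting from one source, and set $T=4J$. Sources of stage $J+1$ have weight 1 and no contacts. All other weights are 0. Put
$$b=\lceil(11+0.6c_0)kaJ\rceil,\qquad c=c_0/50.$$
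The instance has polynomial size, and $(1+c)b\le(11+0.9c_0)kaJ$.

*A cover of size at most $k$ exists.* In each stage, serve the source, the cover and the generator fully. Play the matching pair, and take the cheaper route. The stage costs at most $K$, and its expected cost is at most
$$(n+1)+k(a+2)+2A+2+48A/D\le(11+c_0/2)\,ka.$$
By Hoeffding's inequality, all stages fit within $b$ coupons with probability at least $1/2$.

*Every cover has size at least $(1+c_0)k$.* Take any policy with budget $(1+c)b$. Tolls are known, so we can tell when its allocation would recruit no useful contact. At the first such moment, switch to any rule that completes all stages, ignoring the budget. Runs that earn a reward are unchanged. Let $Y$ be the minimum of $K$ and the cost of a stage under the modified policy.

Condition on the history up to the stage's third allocation. If its second and third rounds cost at least $3A$ in total, then $Y\ge3A$. Otherwise at most two cards are played, because each card accounts for at least $A$ coupons. The conditional mean of $Y$ is then at least $3A$ unless two matching cards are played.

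That exception requires that exactly one generator was paid, and that its random edge is covered by the vertices paid in the same round. If $x$ vertex tolls were paid, the exception has $Y\ge2A+ax$.

Now condition only on the history up to the second allocation. If the number of paid generators is not one, or if $x\ge(1+c_0)k$, then $Y$ has mean at least $2A+(1+c_0)ka$. Otherwise at least $(1+c_0)k-x$ edges are uncovered, and $A-ax\ge3ka$. The mean of $Y$ is then at least
$$2A+ax+(A-ax)\,\frac{(1+c_0)k-x}{3k}\ge2A+(1+c_0)ka.$$

Thus every stage has conditional mean at least $(11+c_0)ka$. By the Azuma–Hoeffding inequality, the total cost is at most $(1+c)b$ with probability $\exp(-\Omega(J/K^2))=\exp(-\Omega(K^4))$. The reward is at most $2b$, and $b=O(K^7)$. The expected reward is therefore at most $2^{-\sqrt b}$ for large $n$. ∎
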